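# Popular Mixed Matchings with Few Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over the matchings of a marriage instance $G=(A\cup B,E)$ is popular if no matching beats it in expectation in a vote of the vertices. When all preference lists are strict, it is known that a min-cost popular lottery needs only two matchings and a fair coin. This fails when lists have ties. We show that the randomness needed is then governed by the total length $t\ge 2$ of the ties, whatever the size of $G$.

Every extreme point of the popular fractional matching polytope is a lottery over $O(t^2\log t)$ matchings, and a min-cost popular lottery of this size can be found in polynomial time. Every extreme point is also $1/D$-integral for some $D\le 2^{t+1}$. Both bounds are close to optimal: there are instances, with ties of length two on one side only, in which every popular lottery needs more than $t^2/8$ matchings and a denominator of at least $2^{t/2+1}$. The denominator bound comes from a topological fact: for strict preferences, the majority vote restricted to the cycles of $G$ is twice the intersection form of an oriented surface.

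**Keywords and phrases** popular matchings, mixed matchings, ties, polytopes, unimodularity

## 1 Introduction

Consider a bipartite graph $G=(A\cup B,E)$ with $n$ vertices and $m$ edges, whose vertices are called men and women. Every vertex ranks its neighbors, possibly with ties, and prefers any neighbor to being unmatched. For matchings $M$ and $M'$, let $\Delta(M,M')$ be the number of vertices that prefer $M$ minus the number that prefer $M'$. A *mixed matching*, or *lottery*, is a probability distribution over matchings.

▶ **Definition 1.** A lottery that picks $M_i$ with probability $\lambda_i$ is *popular* if $\sum_i\lambda_i\Delta(M_i,M)\ge 0$ for every matching $M$.

Lotteries remove the two main difficulties with popular matchings. A min-cost popular matching is NP-hard to find even for strict lists [10], and with ties it is NP-complete to decide whether any popular matching exists [1, 7]. In contrast, a popular lottery always exists, and one of least expected cost can be found by linear programming [18]. The vectors of edge probabilities of popular lotteries form the *popular fractional matching polytope* $\mathcal P$.

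A lottery is useful only if it is simple enough to announce and implement. For this reason Kavitha [17] studied the half-integral points of $\mathcal P$ for strict lists, and optimized over them using stable matchings in a larger graph. Huang and Kavitha [14] then proved that, for strict lists, all extreme points of $\mathcal P$ are half-integral. They also showed that ties destroy this property.

As far as we know, the only upper bounds available with ties are the generic ones: $m+1$ matchings by Carathéodory's theorem, and denominators bounded by subdeterminants of the linear program. These leave open whether a single tie in a large market can force an arbitrarily complicated lottery. We show that it cannot, and we nearly determine how the complexity grows with the ties.

**Our results and techniques.** A *tie* is an indifference class with at least two members in the list of some vertex. Let $t$ be the sum of the lengths of all ties. A vector $x$ is *$1/D$-integral* if $Dx$ is integral.

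- **Support (Theorem 4).** If $t>0$, every extreme point of $\mathcal P$ is a convex combination of $O(t^2\log t)$ matchings and gives each vertex $O(t)$ possible partners. A min-cost popular lottery of this size can be computed in polynomial time. The theorem holds more generally when a strict instance is modified by changing the votes among $t$ edges in any skew-symmetric way. So it also covers weighted voters, partial orders and cyclic preferences that involve $t$ edges in total.
- **Denominators (Theorem 8).** Every extreme point of $\mathcal P$ is $1/D$-integral for some $D\le 2^{t+1}$. This also holds for fractional matchings in non-bipartite graphs. It holds with capacities and lower quotas too, provided that a vertex votes by comparing each of its seats in one assignment with each of its seats in the other. The case of unit capacities and $t=0$ is the theorem of [14].
- **Lower bounds (Theorem 13).** For every positive multiple $t$ of 4, there is an instance in which *every* popular lottery uses more than $t^2/8$ matchings and gives some edge probability exactly $2^{-(t/2+1)}$.

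Thus the worst-case support is quadratic in $t$ up to a logarithmic factor, and the worst-case denominator is $2^{\Theta(t)}$.

For the support bound, we draw a popular fractional matching and its dual witness as intervals on the real line. This picture adapts the table of Teo and Sethuraman [20], which was brought to popular matchings in [14]. We show that at an extreme point the intervals have only $O(t)$ endpoints modulo 2. With ties, slicing the picture no longer gives matchings, since the two ends of a tied edge may disagree. Repairing the disagreements directly could double the number of slices at each tied edge. We avoid this by first spreading them out, so that each slice has at most two.

For the denominator bound, we read each strict preference list as a cyclic order, which turns the graph into an oriented surface. The vote between two cycles turns out to be twice their intersection number, and intersection forms are unimodular. We then show that the Pfaffian of the vote form with ties is the average of the Pfaffians over all ways of breaking the ties.

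**Background.** Popularity goes back to Gärdenfors [12]. Popular lotteries are the maximal lotteries [11] of the election among matchings. Kavitha, Mestre and Nasre [18] introduced them for one-sided preferences, and their linear program was carried over to two-sided preferences in [17]. Faenza and Kavitha [9] used half-integrality to find nearly popular matchings of low cost.

Small solutions are known for weaker requirements. Connor et al. [6] showed that, even with ties, there are three matchings that win collectively when each voter uses the best of the three. In any election there is a lottery on $O(1/\varepsilon^2)$ candidates that loses by at most an $\varepsilon$ fraction of the voters [5]. Our lotteries are exactly popular and exactly optimal.

The tools of Section 4 have classical sources. Bouchet [2] proved the principal unimodularity of the skew-symmetric matrices of circle graphs. The link between principal unimodularity and integral solutions of linear complementarity problems is due to [4, 8]. Local formulas for intersection numbers on ribbon graphs are standard; see, e.g., [13]. We are not aware of an earlier use of these ideas for popular matchings.

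Section 2 sets up witnesses and intervals. Sections 3 and 4 prove the two upper bounds and are independent of each other. Section 5 gives the lower bounds.

## 2 Preliminaries

We give every vertex $u$ a *last-resort edge* $\ell_u$, whose only endpoint is $u$ and which $u$ ranks last. Let $\tilde E$ be the enlarged edge set and $\tilde E(u)$ the set of its edges at $u$. A matching is now a subset of $\tilde E$ that covers each vertex exactly once. The convex hull of the matchings is
$$X=\{x\in\mathbb R^{\tilde E}: x\ge 0,\ x(\tilde E(u))=1\text{ for all }u\},$$
where $x(S)=\sum_{e\in S}x_e$.

For $e,f\in\tilde E(u)$, let $\mathsf{vote}_u(e,f)$ be $1$, $-1$ or $0$ according as $u$ prefers $e$, prefers $f$, or is indifferent. The *vote matrix* $K$ has entries $K(e,f)=\sum_u\mathsf{vote}_u(e,f)$, summed over the common endpoints of $e$ and $f$. It is skew-symmetric, and $\Delta(M,M')=y^\top Kx$ when $y$ and $x$ are the incidence vectors of $M$ and $M'$. Hence
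$$\mathcal P=\{x\in X: y^\top Kx\le 0\text{ for all }y\in X\}.\tag{1}$$
We use (1) as the definition of $\mathcal P$ for any skew-symmetric $K$. It is nonempty by the minimax theorem.

**Witnesses.** For $x\in X$ and $\alpha\in\mathbb R^{A\cup B}$, define the *slack* of an edge by
$$\sigma_e(x,\alpha)=\sum_{u\in e}\alpha_u-(Kx)_e .$$
For every $y\in X$ we have
$$\sum_e y_e\,\sigma_e(x,\alpha)=\sum_u\alpha_u-y^\top Kx.\tag{2}$$
Let $\mathcal W$ be the set of pairs $(x,\alpha)$ with $x\in X$, all slacks nonnegative, and $\sum_u\alpha_u=0$. By LP duality, $\mathcal P$ is the projection of $\mathcal W$ [17, 18]. The last-resort constraints bound each $\alpha_u$ from below, so $\mathcal W$ is a polytope.

▶ **Lemma 2.** *(i) If $(x,\alpha),(x',\alpha')\in\mathcal W$ and $x'_e>0$, then $\sigma_e(x,\alpha)=0$. (ii) If $x\in X$, and the slacks of $(x,\alpha)$ are nonnegative and vanish on the support of $x$, then $(x,\alpha)\in\mathcal W$.*

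**Proof.** By (2) and skew-symmetry, $\sum_e x'_e\sigma_e(x,\alpha)+\sum_e x_e\sigma_e(x',\alpha')=0$. All terms are nonnegative, which gives (i). For (ii), take $y=x$ in (2). ◀

**Intervals.** Given $x\in X$ and $\alpha$, the *segment* of $u$ is $[\alpha_u-1,\alpha_u+1]$. Divide it from left to right among the indifference classes of $u$, best class first, giving a class $C$ length $2x(C)$. Let $I_u(e)$ be the closed interval of the class containing $e$; it may be a single point.

If the edges that $u$ ranks above $e$ have total value $p$, and those below $e$ have total value $q$, then the midpoint of $I_u(e)$ is $\alpha_u+p-q$. This equals $\alpha_u-\sum_f\mathsf{vote}_u(e,f)x_f$. So when $K$ is the vote matrix of these rankings,
$$\sigma_e(x,\alpha)=\sum_{u\in e}\operatorname{mid}I_u(e).\tag{3}$$

## 3 A lottery with few matchings

▶ **Definition 3.** Let $F\subseteq\tilde E$. A skew-symmetric matrix $K$ is *strict outside $F$* if there are strict orders on the sets $\tilde E(u)$ whose vote matrix $K^0$ satisfies $K(e,f)=K^0(e,f)$ unless both $e$ and $f$ lie in $F$.

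For lists with ties, we break the ties arbitrarily and let $F$ consist of the edges that occur in ties. A voter $u$ with a different weight, or with any other skew-symmetric comparison rule, is handled by putting $\tilde E(u)$ into $F$. Write $H_t=1+\frac12+\dots+\frac1t$.

▶ **Theorem 4.** *Let $G$ be bipartite and let $K$ be strict outside a set $F$ of at most $t$ edges, where $t\ge1$. Every extreme point of $\mathcal P$ is a convex combination of at most*
$$t(8t+2)(1+2H_t)$$
*matchings, and its support has at most $8t+2$ edges at each vertex. Given $F$, the strict orders, and rational $K$ and edge costs, a min-cost popular lottery obeying these bounds can be computed in polynomial time.*

Every extreme point of $\mathcal P$ is the projection of an extreme point of $\mathcal W$. So fix any extreme point $(x,\alpha)$ of $\mathcal W$. In this section the intervals are drawn using the *strict* orders of Definition 3. Thus $I_u(e)$ has length $2x_e$, and (3) becomes
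$$\sigma_e(x,\alpha)=\sum_{u\in e}\operatorname{mid}I_u(e)-\big((K-K^0)x\big)_e.\tag{4}$$
The last term vanishes for $e\notin F$, and it depends only on the values of $x$ on $F$. Lemma 2(i) now gives the following *mirror property* for every $e\notin F$ with $x_e>0$:

- if $e=(a,b)\in E$, then $I_b(e)=-I_a(e)$;
- if $e=\ell_u$, then $I_u(e)=-I_u(e)$.

Let $\Gamma\subseteq\mathbb R$ consist of the integers together with all numbers congruent modulo 2 to $\pm z$, where $z$ is an endpoint of some $I_u(e)$ with $e\in F$. There are at most $4t$ such endpoints, so $\Gamma$ is a union of at most $8t+2$ classes modulo 2.

▶ **Lemma 5.** *All endpoints of all intervals $I_u(e)$ lie in $\Gamma$.*

**Proof.** Suppose that an endpoint $z$ is not in $\Gamma$. As $z$ is not an integer, $z\not\equiv-z \pmod 2$. For a real $\varepsilon$, define
$$\varphi(w)=\begin{cases}w+\varepsilon&\text{if }w\equiv z\pmod 2,\\ w-\varepsilon&\text{if }w\equiv -z\pmod 2,\\ w&\text{otherwise.}\end{cases}$$
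Then $\varphi(-w)=-\varphi(w)$, $\varphi(w+2)=\varphi(w)+2$, and $\varphi$ fixes $\Gamma$. For small $|\varepsilon|$, it is strictly increasing on the finite set consisting of $0$, all endpoints, and their negatives.

Apply $\varphi$ to the endpoints of all intervals. At each vertex $u$, the new intervals tile a segment of length 2 in the same order. Let $\alpha'_u$ be the midpoint of this segment.

The two new intervals of an edge $e\in E$ have equal length. Indeed, they do not move if $e\in F$, they remain points if $x_e=0$, and otherwise they remain mirror images. So the new intervals are those of a pair $(x',\alpha')$ with $x'\in X$. Moreover, $x'$ has the same support as $x$ and agrees with $x$ on $F$.

We compute the new slacks using (4).

1. If $e\in F$, its slack is unchanged.
2. If $e\notin F$ and $x_e>0$, the mirror property is preserved, so the slack is still $0$.
3. If $e\in E\setminus F$ and $x_e=0$, its old intervals are points $p,q$ with $p\ge -q$. Then $\varphi(p)\ge-\varphi(q)$, so the slack is nonnegative. For a last resort $e\notin F$ with $x_e=0$, likewise, $p\ge0$ gives $\varphi(p)\ge0$.

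By Lemma 2(ii), $(x',\alpha')\in\mathcal W$ for all small $\varepsilon$ of either sign. This pair is an affine function of $\varepsilon$, and it is not constant because $z$ moves. This contradicts the extremality of $(x,\alpha)$. ◀

The intervals of positive length at a vertex have left endpoints that are distinct modulo 2. So there are at most $8t+2$ of them, as claimed in Theorem 4. Note also that for $F=\emptyset$ the lemma says that all endpoints are integers, which is half-integrality.

**Selections.** A *selection* $s$ chooses an edge $s(u)\in\tilde E(u)$ for every vertex $u$. An edge $e=(a,b)\in E$ is *open at $a$* in $s$ if $s(a)=e\ne s(b)$, and *open at $b$* if $s(b)=e\neq s(a)$. Matchings are the selections with no open edge.

A selection is *simple* if all its open edges are in $F$, at most one is open at a man, and at most one is open at a woman. A family of selections with positive weights *represents* $x$ if, for all $u$ and $e\in\tilde E(u)$, the selections with $s(u)=e$ have total weight $x_e$.

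▶ **Lemma 6.** *The vector $x$ is represented by at most $\mu=t(8t+2)$ simple selections.*

**Proof.** Let $\theta\in[0,2/t)$ lie outside $\Gamma+\frac2t\mathbb Z$. For a man $a$, let $n_\theta(a,e)$ be the number of points of $\theta+\frac2t\mathbb Z$ in $I_a(e)$. For a woman $b$, let $n_\theta(b,e)$ be the number of points of $-\theta+\frac2t\mathbb Z$ in $I_b(e)$. By Lemma 5, none of these points is an endpoint. Hence:

- $\sum_e n_\theta(u,e)=t$ for each $u$;
- $n_\theta(u,e)$ is $\lfloor tx_e\rfloor$ or $\lceil tx_e\rceil$, and $\int_0^{2/t}n_\theta(u,e)\,d\theta=2x_e$;
- $n_\theta(a,e)=n_\theta(b,e)$ for $e=(a,b)\notin F$, by the mirror property (both counts are $0$ if $x_e=0$).

The set $\Gamma+\frac2t\mathbb Z$ has at most $8t+2$ points in $[0,2/t)$, one of which is $0$. These points cut $[0,2/t)$ into at most $8t+2$ open pieces, and $n_\theta$ is constant on each piece.

For one piece, build a bipartite multigraph on $A\cup B$, two new vertices $a^*,b^*$, and some new leaves. For each $e=(a,b)\in E$, take $\min\{n_\theta(a,e),n_\theta(b,e)\}$ copies of $e$. If the two counts differ, they differ by one and $e\in F$. In that case, add an edge labelled $e$ from $a$ to $b^*$ if the count at $a$ is larger, and from $b$ to $a^*$ otherwise. Finally, join each $u$ to $n_\theta(u,\ell_u)$ new leaves by edges labelled $\ell_u$.

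Each original vertex has degree exactly $t$, and each new vertex has degree at most $t$. By Kőnig's theorem, the edges can be properly colored with $t$ colors. Each color appears exactly once at each original vertex, and so defines a selection. An open edge of this selection must come from an edge at $a^*$ or $b^*$, so the selection is simple.

Give each of these $t$ selections weight $\lambda/2$, where $\lambda$ is the length of the piece. Over all pieces, the total weight with which $u$ chooses $e$ is $\frac12\int_0^{2/t}n_\theta(u,e)\,d\theta=x_e$. ◀

The next lemma closes an open edge without losing simplicity.

▶ **Lemma 7.** *Let $s,s'$ be simple selections such that $f$ is open at its man in $s$ and at its woman in $s'$. Then there are a matching $M$ and a simple selection $s''$ with $\{M(u),s''(u)\}=\{s(u),s'(u)\}$, as multisets, for all $u$. Every edge open in $s''$ differs from $f$ and is open in $s$ or in $s'$.*

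**Proof.** Besides $f$, the selection $s$ may have one edge $g$ open at a woman, and $s'$ may have one edge $e$ open at a man. Form a multigraph from:

- the edges of $E$ chosen at both ends in $s$, and those chosen at both ends in $s'$, with multiplicity;
- one copy of $f$;
- a pendant edge to a new leaf for each remaining choice, that is, for each chosen last resort and for $e$ and $g$ if they exist.

This multigraph is bipartite and every original vertex has degree 2. Color each of its paths and cycles alternately with two colors.

Suppose that both $e$ and $g$ exist. If their pendant edges lie on the same path, they are its two end edges. The part between them joins a man to a woman and so has odd length. Hence they receive the same color. If they lie on different paths, we choose the colorings so that they receive the same color.

In all cases, one color class contains neither of these pendant edges. Let $M$ be this class and $s''$ the other. ◀

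**Proof of Theorem 4.** Put the selections of Lemma 6 in a *pool*, and start an empty *output* list of weighted matchings. We maintain three invariants:

- the pool and the output together represent $x$;
- the pool consists of at most $\mu$ simple selections;
- all open edges lie in a set $F'$, initially $F\cap E$.

Suppose $|F'|=j\ge1$. Each selection has at most two open edges, so some $f\in F'$ is open in at most $2\mu/j$ selections of the pool. Both ends of $f$ choose it with total weight $x_f$. Therefore the weight of the selections in which $f$ is open at its man equals the weight of those in which it is open at its woman.

While this weight is positive, take one selection of each kind, $s$ and $s'$, and let $\lambda$ be the smaller of their weights. Subtract $\lambda$ from both weights and delete any selection whose weight becomes zero. Apply Lemma 7, and add $s''$ to the pool and $M$ to the output, each with weight $\lambda$.

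This step preserves the invariants and reduces the number of selections in which $f$ is open. So after at most $2\mu/j$ steps we can remove $f$ from $F'$.

When $F'$ is empty, the pool consists of at most $\mu$ matchings, and the output has at most $\sum_{j\le t}2\mu/j=2\mu H_t$ matchings. This proves the bound.

For the algorithm, compute a min-cost extreme point of $\mathcal W$ by linear programming and follow the construction. There are polynomially many steps. All weights are integer combinations of the initial weights and lie in $[0,1]$, so they have polynomial bit length. ◀

## 4 The denominators of extreme points

We prove the denominator bound in a more general model, since the proof needs no extra work.

Let $H$ be a multigraph with edge set $E_H$, in which each edge has either one endpoint or two distinct endpoints. Each vertex $u$ has an integer $\mathsf{cap}(u)\ge0$ and ranks its set of edges $E_H(u)$, with ties allowed. Each edge has an integer bound $\kappa_e\ge1$. In this section,
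$$X=\{x: 0\le x\le\kappa,\ x(E_H(u))=\mathsf{cap}(u)\text{ for all }u\}.$$
The vote matrix $K$ and the polytope $\mathcal P$ are defined as in Section 2. Let $\tau=\sum_T\lfloor|T|/2\rfloor$, summed over all ties $T$, so that $2\tau\le t$.

A marriage instance is the case $E_H=\tilde E$ with all capacities and bounds equal to 1. With larger capacities, the last resort of $u$ counts its vacant seats, and bounding or deleting that edge imposes a lower quota. A vertex then compares every seat in one assignment with every seat in the other. This bilinear rule differs from the adversarial pairing rule of Brandl and Kavitha [3], about which we make no claim.

▶ **Theorem 8.** *Let $x$ be an extreme point of $\mathcal P$ in this model.*

1. *If $H$ is bipartite and all its edges have two endpoints, then $x$ is $1/D$-integral for a positive integer $D\le2^\tau$.*
2. *In general, $x$ is $1/D$-integral for a positive integer $D\le 2^{2\tau+1}\le2^{t+1}$.*

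We assume the hypothesis of part 1 in Lemmas 9–11, and call the two sides men and women. For $S\subseteq E_H$, let $\Lambda_S$ be the lattice of integer vectors $z$ supported on $S$ with $z(E_H(u))=0$ for all $u$. A *basis matrix* for $S$ is a matrix $U$ whose columns form a basis of this lattice. The empty matrix has determinant and Pfaffian 1.

▶ **Lemma 9.** *Suppose that all rankings are strict. For every $S\subseteq E_H$ and basis matrix $U$ for $S$, the matrix $\frac12U^\top KU$ is integral and has determinant $0$ or $1$.*

**Proof.** Build a compact oriented surface $\Sigma$ from an oriented disc for each vertex and an untwisted band for each edge of $S$. The bands are attached counterclockwise around each disc in the order of preference. The surface deformation retracts to the graph with edge set $S$. Directing all edges from men to women identifies $H_1(\Sigma;\mathbb Z)$ with $\Lambda_S$.

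We show that, for a suitable global sign convention, the intersection number of $z,z'\in\Lambda_S$ is $\frac12z^\top Kz'$.

First consider two 1-chains in a disc, with boundaries $\sum_i c_iP_i$ and $\sum_j c'_jP'_j$ on disjoint sets of points of the circle. Their intersection number is
$$\sum_{P_i\text{ before }P'_j}c_ic'_j,\tag{5}$$
where the circle is read counterclockwise. The starting point does not matter, because $\sum c_i=\sum c'_j=0$. By bilinearity it is enough to check (5) for two chords. It gives $0$ for disjoint chords, and $\pm1$ for crossing chords according to the direction of the crossing.

Now draw two parallel lanes along each band $e$. One carries $z$ with multiplicity $z_e$, and the other carries $z'$ with multiplicity $z'_e$. Let the lane of $z$ come first counterclockwise at the man's disc. It then comes second at the woman's disc. Close up both cycles inside the discs, so that all intersections occur there. Put
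$$\gamma_u=\sum_{e\succ_u f}z_ez'_f,\qquad \delta_u=\sum_{e\in E_H(u)}z_ez'_e .$$
By (5), the disc of a man $a$ contributes $\gamma_a+\delta_a$. At a woman $b$ the coefficients of both chains change sign, and her disc contributes $\gamma_b$. So the intersection number is $\sum_u\gamma_u+\sum_ez_ez'_e$.

On the other hand, $z(E_H(u))=0$ gives $\gamma_u+\delta_u+\sum_{e\prec_uf}z_ez'_f=0$. Hence
$$\sum_{e,f\in E_H(u)}\mathsf{vote}_u(e,f)z_ez'_f=2\gamma_u+\delta_u .$$
Summing over $u$ gives $z^\top Kz'=2\sum_u\gamma_u+2\sum_ez_ez'_e$, as required.

By the classification of compact oriented surfaces, $H_1(\Sigma;\mathbb Z)$ has a basis in which the intersection matrix is a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and a possibly empty zero block. A change of lattice basis does not change the determinant. ◀

We now allow ties. We use $\operatorname{Pf}(V)^2=\det V$ and two standard identities [15, 19]. Let $V,C$ be skew-symmetric, let $Y$ have an even number $d$ of columns, and let $I$ be an index set of even size. Then
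$$\operatorname{Pf}(Y^\top VY)=\sum_{|J|=d}\det(Y_J)\operatorname{Pf}(V[J]),\tag{6}$$
$$\operatorname{Pf}((V+C)[I])=\operatorname{Pf}(V[I])+\sum_{\emptyset\ne J\subseteq I,\ |J|\text{ even}}\pm\operatorname{Pf}(C[J])\operatorname{Pf}(V[I\setminus J]).\tag{7}$$
Here $Y_J$ consists of the rows in $J$, the matrix $V[J]$ is a principal submatrix, and the signs depend only on $I$ and $J$. By (6), $\operatorname{Pf}(Y^\top VY)$ is multilinear and alternating in the columns of $Y$.

▶ **Lemma 10.** *Let $d$ be even.*

1. *If $U$ is a basis matrix with $d$ columns, then $|\operatorname{Pf}(\frac12U^\top KU)|\le1$.*
2. *If $Y$ is an integer matrix with $d$ columns, all but at most one of which lie in $\Lambda_{E_H}$, then $2^\tau\operatorname{Pf}(\frac12Y^\top KY)$ is an integer.*

**Proof.** Break each tie independently and uniformly at random. The resulting strict vote matrix is $K'=K+\sum_TC_T$, where $C_T$ is supported on $T\times T$ and records the order chosen on $T$.

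Let $J$ be a nonempty set of even size. If $J\not\subseteq T$, then $\operatorname{Pf}(C_T[J])=0$. If $J\subseteq T$, exchanging two fixed members of $J$ in the random order negates $\operatorname{Pf}(C_T[J])$. So in both cases its expectation is $0$. Applying (7) to one tie at a time, and then (6), we obtain
$$\operatorname{Pf}\big(\tfrac12U^\top KU\big)=\mathbb E\,\operatorname{Pf}\big(\tfrac12U^\top K'U\big).$$
By Lemma 9, the random variable on the right takes values in $\{0,\pm1\}$. This proves part 1.

For part 2, fix one tie-breaking and put $C=K'-K$. Each $C_T$ is skew-symmetric and so has rank at most $2\lfloor|T|/2\rfloor$. Thus $C$ is an integer matrix of rank at most $2\tau$. For integer vectors $y,y'$,
$$y^\top K'y'\equiv\sum_u y(E_H(u))\,y'(E_H(u))-2\sum_ey_ey'_e\pmod 2 .$$
This is even if one of the two vectors lies in $\Lambda_{E_H}$. The diagonal of $Y^\top K'Y$ is zero, so $\frac12Y^\top K'Y$ is integral. Therefore
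$$p(\lambda)=\operatorname{Pf}\big(\tfrac12Y^\top K'Y-\lambda\,Y^\top CY\big)$$
has integer coefficients. Its square is a determinant whose degree in $\lambda$ is at most the rank of $C$. So $\deg p\le\tau$, and $2^\tau p(\frac12)$ is an integer. This is part 2. ◀

Next we show that an extreme point is determined by a system of the kind just studied.

▶ **Lemma 11.** *For every extreme point $x$ of $\mathcal P$ there is a set $S$, with basis matrix $U$, such that $x_e\in\{0,\kappa_e\}$ for $e\notin S$, $U^\top Kx=0$, and $U^\top KU$ is nonsingular.*

**Proof.** Let $N$ be the vertex–edge incidence matrix of $H$ with one row deleted in each component. It has full row rank and the same kernel as the full incidence matrix.

A point $x\in X$ lies in $\mathcal P$ exactly when it maximizes $y\mapsto y^\top Kx$ over $X$. By LP duality, this happens exactly when there is an $\alpha$ such that $\rho=N^\top\alpha-Kx$ satisfies
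$$x_e>0\Rightarrow\rho_e\le0,\qquad x_e<\kappa_e\Rightarrow\rho_e\ge0.\tag{8}$$
For our fixed $x$, these $\alpha$ form a polyhedron. It contains no line, because each edge contributes an inequality and $N^\top$ is injective. Choose $\alpha$ to be one of its vertices.

Let $J=\{e:0<x_e<\kappa_e\}$ and $E_0=\{e:\rho_e=0\}$, so that $J\subseteq E_0$. Write $N^S$ for the columns of $N$ in a set $S$, and consider the skew-symmetric matrix
$$\Phi=\begin{pmatrix}K[E_0]&-(N^{E_0})^\top\\ N^{E_0}&0\end{pmatrix}.$$

The columns of $\Phi$ indexed by $J$, together with all columns of the second block, are linearly independent. To see this, let $(\xi,\beta)$ be in the kernel of $\Phi$, with $\xi$ supported on $J$. For small $\varepsilon$, the points $x\pm\varepsilon\xi$ lie in $X$ and satisfy (8) with $\alpha\pm\varepsilon\beta$. Indeed, $\rho$ stays zero on $E_0$, while off $E_0$ it keeps its sign and $x$ is unchanged. Since $x$ is extreme, $\xi=0$. Since $\alpha$ is a vertex, it follows that $\beta=0$.

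Extend these columns to a column basis of $\Phi$, and let $S$ be the set of edges in the basis. Then $J\subseteq S\subseteq E_0$. By skew-symmetry the same indices give a row basis, so the corresponding principal submatrix $\Phi'$ is nonsingular.

Let $U$ be a basis matrix for $S$. As $S\subseteq E_0$, we have $U^\top Kx=U^\top N^\top\alpha=0$. Finally, suppose $U^\top KUy=0$. The restriction of $KUy$ to $S$ is orthogonal to the kernel of $N^S$, so it equals $(N^S)^\top\beta$ for some $\beta$. Then $(Uy,\beta)$ is in the kernel of $\Phi'$, which forces $y=0$. ◀

**Proof of Theorem 8.** For part 1, take $S$ and $U$ from Lemma 11. The incidence matrix of $H$ is totally unimodular, so the face of $X$ that agrees with $x$ outside $S$ contains an integer point $x^0$. Write $x=x^0+Uy$.

The matrix $Q=\frac12U^\top KU$ is skew-symmetric and nonsingular, so it has even order. By Lemma 10, $D=2^\tau|\operatorname{Pf}Q|$ is an integer between $1$ and $2^\tau$.

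Let $Y_i$ be $U$ with its $i$-th column replaced by $x^0$, and let $Y'_i$ be $U$ with that column replaced by $x$. Since $U^\top Kx=0$, the $i$-th column of $Y_i'^\top KY'_i$ is zero. Expanding $x=x^0+Uy$ by multilinearity gives
$$0=\operatorname{Pf}\big(\tfrac12Y_i'^\top KY'_i\big)=\operatorname{Pf}\big(\tfrac12Y_i^\top KY_i\big)+y_i\operatorname{Pf}Q .$$
By part 2 of Lemma 10, $Dy_i$ is an integer for every $i$. Hence $Dx$ is integral.

For part 2, we pass to a bipartite double $\hat H$, in the spirit of the doubled graphs of [14, 17]. Each vertex $u$ has two copies $u',u''$. An edge with endpoints $u,v$ lifts to the edges $(u',v'')$ and $(v',u'')$. An edge whose only endpoint is $u$ lifts to the single edge $(u',u'')$. Each copy of $u$ meets exactly one lift of each edge at $u$. Rankings, capacities and bounds are inherited, so the parameter $\tau$ doubles. Let $\hat X,\hat K,\hat{\mathcal P}$ be the corresponding objects.

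For $x\in X$, let $\hat x\in\hat X$ give value $x_e$ to each lift of $e$. For $y\in\hat X$, let $\pi(y)_e$ be the average of $y$ over the lifts of $e$. Then $\pi$ maps $\hat X$ onto $X$, and adding the votes of $u'$ and $u''$ gives
$$y^\top\hat K\hat x=2\,\pi(y)^\top Kx .$$
So $x\in\mathcal P$ if and only if $\hat x\in\hat{\mathcal P}$.

The polytope $\hat{\mathcal P}$ is invariant under exchanging the two copies of all vertices. The average of $y\in\hat{\mathcal P}$ and its image under this exchange is the lift of $\pi(y)$. By convexity this lift lies in $\hat{\mathcal P}$, and we conclude that $\mathcal P=\pi(\hat{\mathcal P})$.

Thus an extreme point $x$ of $\mathcal P$ equals $\pi(y)$ for an extreme point $y$ of $\hat{\mathcal P}$. By part 1, $D'y$ is integral for some positive integer $D'\le2^{2\tau}$. Hence $2D'x$ is integral. ◀

In a marriage instance, the multigraph with $Dx_e$ copies of each $e\in E$ splits into $D$ matchings by Kőnig's theorem. This gives the following statement.

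▶ **Corollary 12.** *In a marriage instance whose ties have total length $t$, for any edge costs, some min-cost popular lottery is the uniform distribution on a multiset of at most $2^{t+1}$ matchings.*

## 5 Instances that need large lotteries

▶ **Theorem 13.** *For every even $k\ge2$ there is a marriage instance with $6k+1$ vertices and $k$ ties, each of length two and in the list of a man, with the following property. Every popular lottery uses at least $k(k+1)/2$ distinct matchings and gives some edge probability exactly $2^{-(k+1)}$.*

Here $t=2k$. Write $\bar\jmath=k+1-j$, which differs from $j$ because $k$ is even. The men are $a_0$ and $a_j,d_j,g_j$, and the women are $p_j,q_j,w_j$, for $1\le j\le k$. Figure 1 gives the lists.

| vertex | preference list |
|---|---|
| $a_0$ | $(p_1\ \ q_1)$ |
| $a_j$, for $1\le j<k$ | $q_j,\ p_j,\ (p_{j+1}\ \ q_{j+1})$ |
| $a_k$ | $q_k,\ p_k$ |
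| $d_j$ | $p_j,\ q_j,\ w_1,\ w_2,\dots,w_{\bar\jmath}$ |
| $g_j$ | $w_{\bar\jmath},\ w_j$ |
| $p_j$ | $a_{j-1},\ a_j,\ d_j$ |
| $q_j$ | $a_{j-1},\ d_j,\ a_j$ |
| $w_j$ | $d_{\bar\jmath},\dots,d_2,\ d_1,\ g_j,\ g_{\bar\jmath}$ |

**Figure 1** The lists run from best to worst, and parentheses mark ties.

Each tie will halve a probability. The edges $(d_j,w_i)$, where $i+j\le k+1$, will all be used, but no two of them in the same matching.

We draw the intervals of Section 2 using the actual lists, and reflect those of the women. That is, $J_a(e)=I_a(e)$ for a man and $J_b(e)=-I_b(e)$ for a woman, whose segment is reflected as well. From best to worst, a man's intervals run rightwards and a woman's run leftwards. By (3),
$$\sigma_{e}=\operatorname{mid}J_a(e)-\operatorname{mid}J_b(e)\ \text{ for }e=(a,b),\qquad \sigma_{\ell_a}=\operatorname{mid}J_a(\ell_a),\qquad \sigma_{\ell_b}=-\operatorname{mid}J_b(\ell_b).$$

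**One popular point.** Let $r_j=2^{-j}$. Define $x^*_e$ to be half the length of the interval listed below, and let $x^*_e=0$ for the last resorts that are not listed.

| edge, for $1\le j\le k$ | interval |
|---|---|
| the first choice of $a_j$, $d_j$ or $g_j$ | $[r_j-2,\,-1]$ |
| the second choice of $a_j$, $d_j$ or $g_j$ | $[-1,\,-r_j]$ |
| $(a_{j-1},p_j)$, $(a_{j-1},q_j)$, $\ell_{g_j}$ | $[-r_j,\,r_j]$ |
| $\ell_{a_k}$ | $[-r_k,\,r_k]$ |
| $(d_j,w_i)$ with $i+j\le k$ | $[-r_{i+j-1},\,-r_{i+j}]$ |
| $(d_j,w_{\bar\jmath})$ | $[-r_k,\,r_j]$ |

At $a_{j-1}$, the tie occupies $[-r_{j-1},r_{j-1}]$. This has the correct length, since $r_{j-1}=2r_j$. With this convention, the intervals tile $[r_j-2,r_j]$ in the required order at each of $a_j,d_j,g_j,p_j,q_j$, including $a_0$. At $w_j$ they tile $[r_{\bar\jmath}-2,r_{\bar\jmath}]$. So they are the intervals of a pair $(x^*,\alpha^*)$ with $x^*\in X$.

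Every listed edge has slack $0$. An unlisted last resort is a positive point for a man and a negative point for a woman, so its slack is strictly positive. By Lemma 2(ii), $(x^*,\alpha^*)\in\mathcal W$.

▶ **Lemma 14.** *Every $x\in\mathcal P$ agrees with $x^*$ on all edges $(d_j,w_i)$.*

**Proof.** Take $(x,\alpha)\in\mathcal W$ and draw its intervals. Apply Lemma 2(i) in both directions with $(x^*,\alpha^*)$. It shows that all edges of $E$, and the last resorts of $a_k$ and of each $g_j$, have slack $0$. It also shows that $x$ vanishes on the other last resorts. In particular, an untied edge of $E$ has the same interval at both ends.

For $j\ge1$, let $[L_j,R_j]$ be the part of the segment of $a_j$ that follows his first two choices. Define $[L'_j,R'_j]$ in the same way for $d_j$. Let $[L_0,R_0]$ be the whole segment of $a_0$.

*Step 1: the edges $(d_j,w_i)$.* Let $\beta(j,i)$ be the left endpoint of the interval of $(d_j,w_i)$. If $i+j\le k$, its right endpoint equals $\beta(j,i+1)$ by the list of $d_j$, and equals $\beta(j+1,i)$ by the list of $w_i$. So $\beta(j,i)$ depends only on $i+j$, and
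$$\beta(j,i)=\beta(i+j-1,1)=L'_{i+j-1}.\tag{9}$$

*Step 2: the man $g_j$.* His second edge ends at $\beta(1,j)=L'_j$. His first edge starts at the left end of the segment of $w_{\bar\jmath}$. Her segment has right end $R'_j$, because her best edge is the last edge of $d_j$ in $E$. So the segment of $g_j$ is $[R'_j-2,R'_j]$, and his last resort occupies $[L'_j,R'_j]$. Its slack is $0$, which gives $L'_j=-R'_j$.

*Step 3: the ties.* The segment of $p_j$ starts at $R'_j-2$, with the first edge of $d_j$. Her middle edge is the second edge of $a_j$, and it ends at $L_j$. So her interval for $a_{j-1}$ is $[L_j,R'_j]$. Similarly, the interval of $q_j$ for $a_{j-1}$ is $[L'_j,R_j]$.

The tie of $a_{j-1}$ occupies $[L_{j-1},R_{j-1}]$. Comparing midpoints and lengths gives
$$L_j+R'_j=L'_j+R_j=L_{j-1}+R_{j-1},$$
$$R_{j-1}-L_{j-1}=(R'_j-L_j)+(R_j-L'_j).$$
If $L_j=-R_j$, these equations and Step 2 give $R'_j=R_j$, then $L_{j-1}=-R_{j-1}$, and then $R_{j-1}=2R_j$. The last resort of $a_k$ gives $L_k=-R_k$, so by downward induction these relations hold for all $j$.

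Since $R_0-L_0=2$, we get $R'_j=-L'_j=r_j$ for all $j$. By (9), every edge $(d_j,w_i)$ has the interval listed in the table. ◀

**Proof of Theorem 13.** Consider any popular lottery. By Lemma 14, each of the $k(k+1)/2$ edges $(d_j,w_i)$ has positive probability. Those with $i+j=k$ have probability $(r_{k-1}-r_k)/2=2^{-(k+1)}$.

As seen in the proof of that lemma, no woman uses her last resort. So every matching in the lottery covers the $2k$ women $p_j,q_j$. Their neighbors are the $2k+1$ men $a_0,\dots,a_k,d_1,\dots,d_k$, and hence at most one of these men is matched elsewhere. Each matching in the lottery therefore contains at most one edge $(d_j,w_i)$, and at least $k(k+1)/2$ matchings are needed. ◀

**Conclusions.** In a marriage instance whose ties have total length $t$, the worst-case number of matchings needed for a min-cost popular lottery lies between $\Omega(t^2)$ and $O(t^2\log t)$. For $t$ a positive multiple of 4, the worst-case denominator lies between $2^{t/2+1}$ and $2^{t+1}$. We do not know whether the logarithmic factor is necessary, or what the correct constant in the exponent is.
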